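# How Integrated Can a Stable Network of Homophilic Agents Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bullinger, Lenzner, and Melnichenko proposed two network creation games with homophilic agents and found their stable networks to be very similar. We ask how small the segregation of a pairwise stable network can be at edge price $\alpha\ge1$. We consider a large number $n$ of agents of two types, each holding at least a fixed share of the population.

With decreasing effort of integration, the minimum is always zero. With increasing comfort among friends, it is zero if and only if $\alpha$ is at least the size $n_R$ of the majority. For all prices from $1$ up to any fixed fraction of $n_R$, we determine the minimum up to constant factors under both segregation measures. For types of equal size, the least global segregation is $\Theta(n^{-1/2}\alpha^{-1/4})$ throughout $2\le\alpha<n/2$. At $\alpha=n/2$, the least number of same-type edges then drops from $\Theta(n^{1/4})$ to zero.

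## 1 Introduction

Social networks are often divided along ethnic or cultural lines. A strategic model can explain such a division in two ways: the agents may happen to reach a segregated equilibrium, or there may be no integrated equilibrium to reach. The difference matters, because only in the first case can a one-time intervention produce lasting integration.

Bullinger et al. (2022, 2025) study segregation in two bilateral network creation games. In the game with *increasing comfort among friends* (ICF-NCG), all edges of an agent get cheaper as she acquires neighbors of her own type. In the game with *decreasing effort of integration* (DEI-NCG), edges to other types carry a surcharge that fades with contact.

For two types and an edge price $\alpha$ just below $1$, they prove that every stable network is almost completely segregated. For $\alpha\ge1$, they give stable networks with both high and low segregation. However, their integrated example for the ICF-NCG has a minority of only two agents. This leaves a basic question: *given two large groups and a price $\alpha\ge1$, how much segregation does stability force?* We call this amount the *segregation floor*.

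The floor separates the two games. In the DEI-NCG it is always zero. In the ICF-NCG, an agent with $e$ neighbors of the other type accepts every same-type contact until she has about $\sqrt e$ of them. We work out the global consequences of this, for large $n$ and two types of linear size:

- The floor is bounded away from zero exactly when $\alpha=1+O(1/n)$, but it stays positive until $\alpha$ reaches the size of the majority.
- We find its order, under both the global and the local measure, for all prices up to any fixed fraction of this threshold. The two orders agree for $\alpha<2$ and differ polynomially from $\alpha=2$ on.
- For types of equal size, the global bound holds all the way to the threshold, where the floor vanishes abruptly.

## 2 Related Work

Network creation games go back to Fabrikant et al. (2003). Corbo and Parkes (2005) introduced the bilateral version and analyzed it with the pairwise stability of Jackson and Wolinsky (1996). We borrow three ideas from this single-type literature. Corbo and Parkes bound distances in stable networks by $O(\sqrt\alpha)$, and our Proposition 4.1(2) uses the same shortcut argument. Stable trees with depth of this order appear in Demaine et al. (2012). Friedrich et al. (2023) exploit that an agent gains $\Omega(n)$ from each step towards a median, as we do in Proposition 4.1(3).

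The closest work is that of Bullinger et al. (2022, 2025), whose games and measures we use unchanged. Statement numbers refer to the 2022 version. For the ICF-NCG with $\alpha\ge1$, they analyze stars and double stars (Propositions 4.6 and 4.7). Both have segregation $\Omega(1)$ when each type has linear size. We know of no earlier lower bound on segregation in this price range.

De Martí and Zenou (2017) and Luo et al. (2024) study segregation in a connections model with two communities. Agarwal et al. (2021) bound the integration of the best equilibrium in Schelling games, where the network is fixed.

## 3 Preliminaries and Model

There are $n_B$ blue and $n_R\ge n_B$ red agents, and $n=n_B+n_R$. A *network* is a connected graph $G=(V,E)$ on the agents, with distance function $d$. An edge is *monochromatic* if its endpoints have the same type, and *bichromatic* otherwise. We write $M$ for the number of monochromatic edges. The same-type neighbors of $u$ are her *friends*, and her other neighbors are *strangers*. Their numbers are $f(u)$ and $e(u)$.

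In the *double star with switched centers* $\mathbf{DSX}_n$, one red agent is adjacent to all blue agents, one blue agent is adjacent to all red agents, and there are no other edges.

**The two games.** Agent $u$ pays $a(u)+\sum_z d(u,z)$, where

$$a^{ICF}(u)=\alpha\deg(u)\Big(1+\frac1{f(u)+1}\Big),\qquad a^{DEI}(u)=\alpha\Big(\deg(u)+\sum_{i=1}^{e(u)}\frac1i\Big).$$

Her *gain* from a new edge and her *loss* from severing an edge are the resulting changes in her distance sum. Every gain is at least $1$, and the loss from severing a bridge is infinite. A leaf attached to $x$ gains

$$\Phi(x,y)=\sum_{z\in V}\max\{0,\,d(x,z)-d(y,z)\}$$

from a new edge to $y$.

**Stability and segregation.** A network is *(pairwise) stable* if no agent strictly lowers her cost by severing one edge, and no two agents both strictly lower their costs by adding the edge between them. The *global* and *local segregation* are

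$$GS(G)=\frac M{|E|},\qquad LS(G)=\frac1n\sum_{u\in V}\frac{f(u)}{\deg(u)}.$$

The *segregation floors* $GS^*$ and $LS^*$ are their minima over all stable networks with the given $n_B$, $n_R$, and $\alpha$. They exist for $\alpha\ge1$ because stars are then stable (Bullinger et al., 2022, Propositions 4.1 and 5.1).

**Standing assumptions.** We fix $0<\beta\le\frac12$ and assume that $\alpha\ge1$, that $n_B\ge\beta n$, and that $n$ is sufficiently large in terms of $\beta$. Implicit constants depend only on $\beta$, so $\alpha$ may vary with $n$. We abbreviate

$$\Delta=n_R-n_B,\qquad \varepsilon=1-\frac1\alpha,\qquad \theta=\frac1{\sqrt{1+\varepsilon n}},\qquad N=\Delta+\frac n{\sqrt\alpha}.$$

## 4 Increasing Comfort among Friends

This section treats the ICF-NCG. Propositions 4.1 and 4.2 are proved in the appendix.

An agent $u$ with $f$ friends and $e$ strangers has $a(u)=\alpha\big(f+e+1+\frac{e-1}{f+1}\big)$. This gives the following marginal costs:

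- A new friend costs $p(u)=\alpha\big(1-\frac{e-1}{(f+1)(f+2)}\big)$, which is at most $\alpha$ if $e\ge1$.
- Dropping a friend saves $\alpha\big(1-\frac{e-1}{f(f+1)}\big)$.
- Adding a stranger costs $\alpha\big(1+\frac1{f+1}\big)>\alpha$, and dropping one saves the same amount.

Call $u$ *eager* if $p(u)<1$. An eager agent accepts every new friend. An agent is not eager if and only if

$$e\le1+\varepsilon(f+1)(f+2).\tag{1}$$

A non-eager agent is *settled* if she has a friend, and *plain* otherwise. By (1), plain agents have degree at most $2$, and they are leaves if $\alpha<2$. Settled agents satisfy

$$e\le1+6\varepsilon f^2\qquad\text{and}\qquad e\le4f/\theta.\tag{2}$$

The second bound is clear for $e\le1$. For $e\ge2$, the first bound gives $e\le12\varepsilon f^2$, so $e^2\le12\varepsilon nf^2$.

A *thread* is a component of the subgraph induced by the plain agents, and its *anchors* are its neighbors outside the thread. A *satellite* is a plain leaf whose neighbor is eager, and that neighbor is a *carrier*. A *link* is a thread that has only eager anchors and is not a satellite. We write $t$ for the number of eager agents, $s$ for the number of settled agents, and $\rho$ for the number of agents who are not satellites.

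We first collect the structural facts behind all our lower bounds.

**Proposition 4.1.** *For $\alpha<n_R$, every stable network has the following properties.*

1. *The eager agents of each type form a clique.*
2. *Every thread is a path of alternating types, has an anchor, and contains at most $8\sqrt\alpha$ agents.*
3. *If each anchor of a thread is within distance $j$ of an eager agent, then the thread contains at most $2j+8$ agents.*
4. *The links contain $O(t^2)$ agents in total. If $\alpha\ge136$, every link has two distinct, non-adjacent anchors.*
5. *If some type has $W\ge1$ satellites, then every thread contains at most $5+2\alpha/W$ agents.*
6. *Let $b$ be a carrier and $h$ an eager agent of the other type. Then $\Phi(b,h)\le\alpha$, and $bh$ is not an edge of a triangle. In particular, $b$ has at most one eager neighbor of the other type.*
7. *If both types have satellites, then each type has at most $\alpha$ of them. Moreover, $\rho\ge\beta n/2$ whenever $\alpha\le(1-\beta)n_R$.*

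The next proposition supplies the matching constructions.

**Proposition 4.2.** *The following networks exist.*

1. *For $1\le\alpha\le n$, a stable network with $GS=O(\theta)$ and $LS=O(\theta)$.*
2. *For $16\le\alpha\le n$, a stable tree with $M=O(\sqrt N)$.*
3. *For $2\le\alpha\le n$, a stable network with $LS=O(1/n)$.*

By Proposition 4.1(7), satellites cannot make up almost the whole population. We show that a network with few monochromatic edges would need them to.

Let $D$ be the sum of $e(u)$ over all settled agents, and let $Q=t^2+s+D$. Proposition 4.1(1) gives $t^2=O(1+M)$. Also $s\le2M$, and (2) gives $D\le2M+24\varepsilon M^2$. At most $D$ threads have a settled anchor. Hence, if $\ell\ge1$ bounds the size of all threads, Proposition 4.1(4) yields

$$Q=O(1+M+\varepsilon M^2)\qquad\text{and}\qquad\rho=O(\ell Q).\tag{3}$$

**Lemma 4.3.** *For every $\eta>0$ there is $c>0$ such that, for large $n$ and $\alpha<n_R$, every stable network with $M<c\,\theta\sqrt{nN}$ has $\rho\le\eta n$.*

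*Proof.* We have $\sqrt n\le N\le2n$ and $\varepsilon\theta^2n\le1$. Moreover $\theta^2n=O(N)$, since $N\ge n/\sqrt2$ for $\alpha\le2$ and $\theta^2n\le2$ for $\alpha\ge2$. For $c\le1$ and large $n$, (3) therefore gives $Q=O(cN)$. It suffices to show that threads have size $O(n/N)$, because then $\rho=O(cn)$.

If $\Delta\le n/\sqrt\alpha$, then $\sqrt\alpha\le2n/N$, and Proposition 4.1(2) applies.

Otherwise $\Delta>N/2$. In each thread, red agents outnumber blue agents by at most one. There are $O(Q)$ non-plain agents and $O(Q)$ threads other than satellites. So for small $c$ there are at least $\Delta-O(Q)\ge N/4$ red satellites. By Proposition 4.1(5), threads have size at most $5+8\alpha/N=O(n/N)$. ∎

**Theorem 4.4.** *Let $1\le\alpha\le(1-\beta)n_R$. Then $GS^*=\Theta(\theta\sqrt{N/n})$. That is,*

$$GS^*=\begin{cases}\Theta\big(1/\sqrt{1+(\alpha-1)n}\big)&\text{if }\alpha<2,\\[3pt]\Theta\big(\tfrac1n\sqrt{\Delta+n/\sqrt\alpha}\big)&\text{if }\alpha\ge2.\end{cases}$$

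*Proof.* For $\alpha<16$ we have $N=\Theta(n)$, and the upper bound is Proposition 4.2(1). For $\alpha\ge16$, it is Proposition 4.2(2).

For the lower bound, we count the bichromatic edges of a stable network. At most $2n$ have a plain endpoint. By (2), at most $8M/\theta$ have a settled endpoint. At most $t^2=O(1+M)$ join two eager agents. Hence $|E|=O(n+M/\theta)$, and for every $\alpha<n_R$,

$$GS(G)=\Omega\big(\min\{M/n,\ \theta\}\big).\tag{4}$$

Proposition 4.1(7) and Lemma 4.3 with $\eta=\beta/4$ give $M=\Omega(\theta\sqrt{nN})$. Since $N\le2n$, the claim follows from (4). ∎

The local measure is harder to bound from below, because monochromatic edges between agents of high degree contribute little to it. Such edges make a difference to the floor exactly from $\alpha=2$ on.

**Theorem 4.5.** *If $1\le\alpha<2$, then $LS^*=\Theta\big(1/\sqrt{1+(\alpha-1)n}\big)$. If $2\le\alpha\le(1-\beta)n_R$, then $LS^*=\Theta(1/n)$.*

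*Proof.* The upper bounds are parts (1) and (3) of Proposition 4.2. For the lower bounds, fix a stable network and let $\sigma=\sum_uf(u)/\deg(u)$.

*Case $\alpha<2$.* Suppose that $\sigma<c\theta n$ for a small constant $c$. By (2), each settled agent contributes at least $\theta/5$ to $\sigma$. An eager clique of size $t'$ contributes at least $t'(t'-1)/n$. Thus $s+t=O(1+\sqrt c\,n)$, and each type has at least $\beta n/2$ plain agents. All of them are leaves.

Two agents of the same type who both have a stranger are at distance at most $2$. Otherwise each would gain at least $2$ by connecting, at cost at most $\alpha<2$. Hence the red plain leaves share a blue neighbor $b$, and the blue plain leaves share a red neighbor $h$. For the same reason:

(∗) Every red agent with a stranger is adjacent to $b$, and every blue agent with a stranger is adjacent to $h$.

In particular, $bh\in E$. A red plain leaf would gain more than $2$ from an edge to $h$, so $h$ is not eager. She is therefore settled, and (2) gives $f(h)\ge\beta\theta n/8$.

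To each friend $x$ of $h$ we assign an agent without strangers. If $e(x)=0$, we take $x$ herself. Otherwise $bx\in E$ by (∗). Severing $bx$ saves $b$ more than $1$, while her distance to $x$ grows by only $1$. So there is another agent to whom all shortest paths from $b$ start with $bx$. Let $y$ follow $x$ on such a path. Then $d(b,y)=2$, and $x$ is the only common neighbor of $b$ and $y$. Hence $y$ is adjacent to neither $b$ nor $h$, and $e(y)=0$ by (∗). We assign $y$ to $x$.

The assignment is injective, because such a $y$ determines $x$ and is not a friend of $h$. Every assigned agent contributes $1$ to $\sigma$. So $\sigma\ge\beta\theta n/8$, a contradiction for small $c$.

*Case $\alpha\ge2$.* We may assume $\sigma\le1/16$. For $j\ge1$, let $S_j$ be the set of settled agents at distance at least $j$ from all eager agents. Let $F_j$ be the largest number of friends of an agent in $S_j$, with $F_j=0$ if $S_j$ is empty.

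By (2), a settled agent has degree at most $8f^2$, so she contributes at least $1/(8f)$ to $\sigma$. Therefore $|S_j|\le8\sigma F_j\le F_j/2$. All friends of an agent in $S_{j+1}$ lie in $S_j$, so $F_{j+1}\le F_j/2$. Similarly, $F_1\le t+|S_1|\le t+F_1/2$. It follows that $F_j\le2^{2-j}t$ and $s\le t$. Since threads have anchors, $t\ge1$.

Charge each thread with a settled anchor to its anchor farthest from the eager agents. By Proposition 4.1(3), these threads contain at most

$$\sum_{j\ge1}(2j+8)\cdot8F_j^2\cdot|S_j|=O(t^3)$$

agents. With Proposition 4.1(4) we get $\rho=O(t^3)$, so $t=\Omega(n^{1/3})$ by Proposition 4.1(7).

The larger eager clique has $t'\ge t/2$ members. Their degrees sum to at most $t'(t+s)+2n\le2t^2+2n$, because plain agents have degree at most $2$. By the Cauchy–Schwarz inequality,

$$\sigma\ge\frac{(t'-1)\,t'^2}{2t^2+2n}=\Omega(1).\qquad∎$$

Next, we determine exactly where the floor vanishes.

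**Theorem 4.6.** *A stable network without monochromatic edges exists if and only if $\alpha\ge n_R$.*

*Proof.* Let $\alpha\ge n_R$. The network $\mathbf{DSX}_n$ is a tree, and each missing edge has a leaf as an endpoint. This leaf gains at most $n_R$ and pays at least $\alpha$. So $\mathbf{DSX}_n$ is stable.

Now let $\alpha<n_R$, and suppose that $G$ is stable with $M=0$. Then $s=0$ and $t\le2$, so $\rho=O(1)$ by Proposition 4.1(4). Hence the eager agents are one blue carrier $b$ and one red carrier $h$, and $b$ has $W=n_R-O(1)$ satellites. Proposition 4.1(6) gives

$$d(h,b)\,W\le\Phi(h,b)\le\alpha<n_R.$$

Thus $bh\in E$ and $\alpha\ge136$, so there are no links. Consequently $G$ is $\mathbf{DSX}_n$, where $\Phi(h,b)=n_R>\alpha$. This is a contradiction. ∎

One might expect a handful of monochromatic edges to suffice just below this threshold. For types of equal size, this is false.

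**Theorem 4.7.** *Let $n_B=n_R=n/2$. For $n/4\le\alpha<n/2$, the least number of monochromatic edges in a stable network is $\Theta(n^{1/4})$. Moreover, $GS^*=\Theta(n^{-1/2}\alpha^{-1/4})$ for all $2\le\alpha<n/2$.*

*Proof.* Theorem 4.4 with $\beta=\frac12$ covers $\alpha\le n/4$. By Proposition 4.2(2) and (4), it remains to prove $M=\Omega(n^{1/4})$ for $n/4\le\alpha<n/2$.

Suppose that $M<cn^{1/4}$ for a small constant $c$. As $\theta\sqrt{nN}=\Theta(n^{1/4})$, Lemma 4.3 gives $\rho\le n/10$. Each type then has at least $0.4n$ satellites, so threads have size at most $7$ by Proposition 4.1(5). Now (3) improves the bound on $\rho$ to $O(1+M^2)$, and hence $\rho\le\sqrt n/10$.

Let $W$ be the number of blue satellites, and let $w(h)$ be the number carried by a red agent $h$. Using Proposition 4.1(7), we have

$$n/2-\rho\le W\le\alpha\qquad\text{and}\qquad W/\rho>2\rho.\tag{5}$$

The same holds with the types exchanged. Call an edge between the two eager cliques a *rung*.

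*Step 1: Every carrier lies on exactly one rung.* By Proposition 4.1(6), she lies on at most one. Suppose that a blue carrier $b$ lies on none. Let $h$ maximize $w(h)$, so that $w(h)\ge W/\rho$. Every blue satellite contributes at least $1$ to $\Phi(b,h)$, and those of $h$ contribute at least $2$. By (5), $\Phi(b,h)\ge W+W/\rho>n/2$, contradicting Proposition 4.1(6). Red carriers are symmetric.

*Step 2: Each type has exactly one carrier, and the two are adjacent.* If there is only one rung, this follows from Step 1. Otherwise, let $b$ be any blue carrier, $bh$ her rung, and $b'h'$ another rung with $b'$ blue. By Proposition 4.1(6), $b'\ne b$ and $h'\ne h$.

Suppose that $b$ severs $bh$. The path $b,b',h',h$ shows that each of her distances grows by at most $2$. Her distances to red satellites do not change. Every red carrier other than $h$ stays at distance $2$ from $b$ through her own rung. So $b$ loses at most $2w(h)+2\rho$.

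Since $f(b)+1\le\rho$, agent $b$ saves at least $\alpha(1+1/\rho)$, which exceeds $W+2\rho$ by (5). Stability thus requires $w(h)>W/2$. Hence $h$ is a carrier, and she is the same agent for every blue carrier $b$. She lies on only one rung, so $b$ is unique. By symmetry, the red carrier is unique as well.

*Step 3: The edge $bh$ between the carriers is a bridge.* Otherwise it lies on a cycle. A cycle has an even number of bichromatic edges, so this one contains a bichromatic edge $xy\ne bh$. Name its endpoints so that the distance $j$ from $x$ to $\{b,h\}$ is at most that from $y$.

Any path from $x$ to $\{b,h\}$ that starts with $xy$ has length at least $j+1$. So, without using $xy$, agent $x$ reaches every carrier at distance $j$ in $j$ steps. She reaches a carrier at distance $j+1$ by continuing along $bh$. Severing $xy$ therefore preserves her distances to both carriers and to all satellites. The $\rho$ non-satellites still induce a connected graph, so she loses at most $\rho^2<\alpha$. This contradicts stability.

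Since $bh$ is a bridge, $\Phi(b,h)+\Phi(h,b)=n>2\alpha$. This contradicts Proposition 4.1(6). ∎

**Example 4.8.** The jump disappears when $\Delta\ge2$. In $\mathbf{DSX}_n$, move $j\le\Delta/2$ red leaves to the red center. A friendless leaf now gains at most $\max\{n_R-j,\,n_B+j\}=n_R-j$ from a new edge. All other missing edges join two moved leaves, or a moved leaf and the blue center, and each has an endpoint who gains $1$ and pays more than $1$. So this tree, which has $M=j$, is stable for $\alpha\ge n_R-j$. ◁

## 5 Decreasing Effort of Integration

In the DEI-NCG, a new friend always costs $\alpha$, so nobody is eager when $\alpha\ge1$. One observation then extends an example of Bullinger et al. to all such prices.

**Proposition 5.1.** *In the DEI-NCG, $GS^*=LS^*=0$ for every $\alpha\ge1$.*

*Proof.* For $\alpha\ge4/3$, the network $\mathbf{DSX}_n$ is stable (Bullinger et al., 2022, Proposition 5.1(6)). For $1\le\alpha\le4/3$, take the complete bipartite graph between the types. A new edge gains $1$ and costs $\alpha$. Severing an edge loses $2$ and saves at most $\alpha(1+1/n_B)\le2$. ∎

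## 6 Conclusion

We have determined how much segregation stability forces between two types of linear size. The table gives an overview.

| Price | ICF-NCG, $GS^*$ | ICF-NCG, $LS^*$ | DEI-NCG |
|---|---|---|---|
| $1\le\alpha<2$ | $\Theta\big((1+(\alpha-1)n)^{-1/2}\big)$ | same order as $GS^*$ | $0$ |
| $2\le\alpha\le(1-\beta)n_R$ | $\Theta\big(\frac1n\sqrt{\Delta+n/\sqrt\alpha}\big)$ | $\Theta(1/n)$ | $0$ |
| $(1-\beta)n_R<\alpha<n_R$ | positive; $\Theta(n^{-3/4})$ if $\Delta=0$ | positive | $0$ |
| $\alpha\ge n_R$ | $0$ | $0$ | $0$ |

The two games disagree on whether complete integration is sustainable at every price $1\le\alpha<n_R$. Still, for fixed $\alpha>1$, all floors tend to zero as $n$ grows. In large populations, stability alone therefore cannot account for substantial segregation of the kind seen in the simulations of Bullinger et al.

We leave open the order of the floor just below $n_R$ for the local measure, and for the global measure with unequal types. The case of three or more types with $\alpha\ge1$ is also not treated here.

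## A Missing Proofs

### A.1 Structure of Stable Networks

*Proof of Proposition 4.1.* A plain agent has no friends and pays at most $\alpha$ for one. We repeatedly use the consequence that she gains at most $\alpha$ from an edge to any eager agent of her type.

**1.** Two non-adjacent eager agents of one type would each gain at least $1$ by connecting, and pay less than $1$.

**2.** A thread has maximum degree at most $2$ and only bichromatic edges. Let $j=\lfloor\sqrt\alpha\rfloor+1$, and suppose that $v_0,\dots,v_{4j}$ is a path of plain agents. Distances among $v_j,\dots,v_{3j}$ are those along this path, because any other route passes through both $v_0$ and $v_{4j}$.

The agents $v_j$ and $v_{3j}$ have the same type. By connecting, each gains at least $1+3+\dots+(2j-1)=j^2>\alpha$, a contradiction. So a thread has at most $4j\le8\sqrt\alpha<n$ agents. By connectivity it has an anchor, and hence it is not a cycle.

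Thus a thread $v_1,\dots,v_\ell$ is attached either by one edge $gv_1$, or by two edges $gv_1$ and $g'v_\ell$, where possibly $g=g'$.

**3.** If there are two attaching edges, orient the thread so that at least half of the agents $z$ outside it satisfy $d(g,z)\le d(g',z)$. In both cases, at least $(n-\ell)/2$ agents $z$ satisfy $d(v_i,z)=i+d(g,z)$ for all $i\le(\ell+1)/2$.

Let $h$ be eager with $d(g,h)\le j$, and suppose that $\ell\ge2j+9$. Choose $i\in\{j+4,j+5\}$ such that $v_i$ has the type of $h$. The edge $v_ih$ brings $v_i$ closer to each such $z$ by at least $i-1-j\ge3$. She gains at least $3(n-\ell)/2>n>\alpha$, a contradiction.

**4.** Consider a link $v_1,\dots,v_\ell$. By part 3, $\ell\le8$. Suppose that $hv_1$ is its only attaching edge. Then $\ell\ge2$, since the link is not a satellite, and $v_2$ gains at least $n-8>\alpha$ from an edge to $h$. This is impossible, so there are two attaching edges $hv_1$ and $h'v_\ell$.

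If $\ell=1$, then $h$ and $h'$ are distinct eager agents of one type, and so they are adjacent. Then $h$ loses only $1$ by severing $hv_1$ and saves more. Hence $\ell\ge2$.

Suppose that $h=h'$, or $hh'\in E$, or another link with at most $\ell$ agents joins $h$ and $h'$. Then severing $hv_1$ changes only the distances from $h$ to $v_1,\dots,v_\ell$, and these remain at most $9+8=17$. The loss is at most $136$, which forces $\alpha<136$. So for $\alpha\ge136$, the anchors of each link are distinct and non-adjacent, and there are at most $t^2$ links.

Now let $\alpha<136$. By connecting to $h$, agent $v_2$ gets closer to a neighbor of $h$ in every other link anchored at $h$, since her distance to that neighbor was at least $3$. So $h$ anchors at most $137$ links. In both cases, the links contain $O(t^2)$ agents.

**5.** Say the $W$ satellites are red, so their carriers lie in the blue eager clique. In a thread with $\ell\ge2$ agents, one of the two middle agents $v_{\lfloor\ell/2\rfloor}$, $v_{\lfloor\ell/2\rfloor+1}$ is blue. Her distance $j$ to this clique is at least $(\ell-1)/2$. An edge into the clique changes her distance to each red satellite from at least $j+1$ to at most $3$. Hence $(j-2)W\le\alpha$, which gives the claim.

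**6.** A satellite of $b$ has the type of $h$ and gains $\Phi(b,h)$ from an edge to $h$. So $\Phi(b,h)\le\alpha$.

Suppose that $bh$ lies in a triangle. Severing it increases each distance from $b$ by at most $1$, and only for agents strictly closer to $h$. So $b$ loses at most $\Phi(b,h)\le\alpha$ and saves more than $\alpha$, a contradiction. The last claim follows from part 1.

**7.** Let $b$ be a blue carrier. Let $h$ be her red eager neighbor if she has one, and any red eager agent otherwise. By parts 1 and 6, every red eager agent $h'$ satisfies $d(b,h')\ge d(h,h')+1$. So every blue satellite contributes at least $1$ to $\Phi(b,h)\le\alpha$. The argument for red satellites is symmetric.

Finally, let $\alpha\le(1-\beta)n_R$. If some type has no satellite, then $\rho\ge\beta n$. Otherwise $\rho\ge n_R-\alpha\ge\beta n/2$. ∎

### A.2 Constructions

We use one observation twice. Consider a clique of *centers* with pendant paths, called *legs*, of at most $L$ agents each.

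(†) *Every missing edge has an endpoint who gains at most $2L^2$.*

To see this, let $\delta$ denote distance to the clique, and let $uv$ be a missing edge with $\delta(u)\le\delta(v)$. Then $v$ lies in a leg. For $z$ outside that leg,

$$d(u,z)\le\delta(u)+1+\delta(z)\le1+d(v,z).$$

So $u$ gets closer to at most $L$ agents, and to each by at most $2L$.

*Proof of Proposition 4.2.*

**1.** *Prices $\alpha<12/7$.* For $\alpha>1$, let $K=\lceil\sqrt{n/\varepsilon}\rceil$ and $q=\lfloor n_B/(2K)\rfloor$. If $\alpha=1$ or $q<3$, then $\theta=\Omega(1)$ and a star suffices.

Otherwise, split the red agents as evenly as possible into classes $R_i^x$ and the blue agents into classes $B_i^x$, where $1\le i\le q$ and $x\in\{+,-\}$. Every class has at least $K$ and at most $O(K)$ agents. Join the following pairs of classes completely:

- $R_i^+$ with $R_i^-$, and $B_i^+$ with $B_i^-$;
- $R_i^x$ with $B_j^x$ for $i\ne j$;
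- $R_i^x$ with $B_i^{-x}$.

Every blue agent is adjacent to exactly one of the classes $R_i^+$ and $R_i^-$, and symmetrically for red agents. Hence the endpoints of a monochromatic edge have no common neighbor. Every triangle would contain such an edge, so the network is triangle-free.

The same property puts agents of different types within distance $2$. For $i\ne i'$, the classes $R_i^x$ and $R_{i'}^x$ are both joined to $B_j^x$ for $j\notin\{i,i'\}$, while $R_i^x$ and $R_{i'}^{-x}$ are both joined to $B_i^{-x}$. Agents of one class share their neighbors, and the blue case is symmetric. So the diameter is $2$.

Every agent has $f\ge K\ge5$ and $e\ge1$. Severing an edge thus saves at most $7\alpha/6<2$ and loses at least $2$. Since $e\le n\le\varepsilon f^2$, nobody is eager by (1). So a new edge costs at least $1$ and gains exactly $1$, and the network is stable.

Finally, every agent has $f=O(K)$ and $e\ge qK\ge n_B/4$. Both measures are therefore $O(K/n)=O(1/\sqrt{\varepsilon n})$. This is $O(\theta)$, because $K\le n$ implies $\varepsilon n\ge1$.

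*Prices $\alpha\ge12/7$.* Take adjacent centers, one red and one blue. Give each $K=\lceil2\sqrt n\rceil$ leaves of her own type, and attach every other agent as a leaf to the center of the other type. No edge of this tree can be severed.

As $\varepsilon\ge5/12$, the centers are not eager, and they gain only $1$ from a new edge. Two leaves at the same center gain $1$ and pay at least $\alpha$. Two leaves at different centers gain $2$. If their types differ, they pay at least $3\alpha/2\ge2$. If their types agree, one of them is a friend of her center and pays $7\alpha/6\ge2$. So the tree is stable, and both measures are $O(K/n)=O(\theta)$.

**2.** Let $L$ be the largest even integer with $L\le\sqrt\alpha/2$, and let $K=\lceil2\sqrt{\Delta+n/L}\rceil$. Then $K=O(\sqrt N)$. Give one blue center $K$ blue leaves and $K+1+\Delta$ red leaves. Equally many agents of each type remain. Arrange them in alternating legs that start with a red agent, each with $L$ agents except possibly one shorter leg.

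The center has $f=K$ and

$$e-1\le K+1+\Delta+n/L\le(K+1)(K+2)/2.$$

So a new edge costs her at least $\alpha/2$. It also costs every other agent at least $\alpha/2$. Since $2L^2\le\alpha/2$, the tree is stable by (†), and $M=K$.

**3.** *Prices $2\le\alpha\le\sqrt n$.* Let $K=\lceil2n^{1/3}\rceil$. Form one clique on $K$ red and $K$ blue centers. Spread the remaining agents evenly as leaves over the centers of the other type. Each center has $\Theta(n^{2/3})$ leaves, and at most $n/K\le K^2/8$.

A center has $f=K-1$ and $e-1\le K+K^2/8\le K(K+1)/2$. So she pays at least $\alpha/2\ge1$ for a new edge and gains $1$. Two leaves gain at most $2\le\alpha$ by connecting. Severing an edge between centers loses $\Omega(n^{2/3})$ and saves at most $2\alpha\le2\sqrt n$. All other edges are bridges. The network is therefore stable, and $n\cdot LS=O(K^2/n^{2/3})=O(1)$.

*Prices $\alpha>\sqrt n$.* Form a clique on $K=\lfloor n_R^{1/3}\rfloor$ blue centers, and give each $K(K-1)+1$ red leaves. This creates $P=K(K^2-K+1)$ legs, where $0\le n_R-P=O(n^{2/3})$. Extend $n_R-P$ of the legs by a blue agent followed by a red agent. The number $n_B-K-(n_R-P)$ of remaining blue agents lies between $0$ and $P$. Append them to distinct legs. All legs now alternate and have at most $4$ agents.

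Each center has $f=K-1$ and $e-1=f(f+1)$, so dropping a friend saves her nothing. All other edges are bridges. A new edge costs a center at least $2\alpha/(K+1)$, and any other agent at least $\alpha/2$. Both amounts exceed $32$ for large $n$, so the network is stable by (†). Only the centers have friends, and their degree is $K^2$. Hence $n\cdot LS=K(K-1)/K^2<1$. ∎
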